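# The Price of Few Rounds in Contextual Ranking and Selection: A Fibonacci Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Contextual ranking and selection (CR&S) divides a simulation budget among $k$ designs in each of $m$ contexts. Its rate-optimal static allocation depends on the unknown means, and the usual algorithm for learning it re-plans after every few replications. We ask what factor of the optimal static rate is lost, in the worst case over the means, when sampling takes only $B$ rounds. Outputs are independent and normal, with a known variance shared within each context. Rates are taken as the budget tends to infinity. Let $F_B$ be the Fibonacci numbers. If $m\ge k^{F_{B+1}-1}$, the smallest loss factor is $(mk^{F_B})^{1/(F_{B+2}-1)}$, up to absolute constants. For fixed $k$, successive rounds thus reduce the loss as $m, m^{1/2}, m^{1/4}, m^{1/7}, m^{1/12},\dots$. For one context the same powers of $k$ appear, up to a factor $\log k$. For all $m$ and $k$, order $\log\log(4mk)$ rounds are necessary and sufficient to match the best fully sequential guarantee up to an absolute constant.

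**Keywords:** contextual ranking and selection, parallel simulation, batched sampling, convergence rate, lower bound.

## 1 Introduction

Personalized decisions can be prepared offline by simulating every design under every context that may arise. Du, Gao and Chen (2022) formulate this task as CR&S. They characterize the static allocation that maximizes the exponential decay rate of the probability of false selection, and they give an algorithm whose sampling ratios converge to it.

Their algorithm chooses each increment of the budget after seeing the previous one, so its number of planning rounds grows linearly with the budget. They also suggest parallel computing as a direction for further work. There, each planning round is a point at which processors must report and wait. We study how far the number of rounds can be reduced. Our measure is the *price* of a policy, the worst-case ratio of the optimal static rate to the rate that the policy attains.

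Our contribution is three-fold. All results assume independent normal outputs with a known variance shared within each context.

First, we prove lower bounds for every $B$-round policy. They involve the power $1/(F_{B+2}-1)$, which for $B\ge3$ is smaller than the power $1/B$ familiar from batched elimination.

Second, we give an algorithm that matches the lower bound up to an absolute constant whenever $m\ge k^{F_{B+1}-1}$. For fixed $k$, a price of order $k$ takes $\log_\varphi\log m+O(1)$ rounds, where $\varphi$ is the golden ratio.

Third, we treat many designs. For one context we determine the price within a factor of order $\log k$. For all $m$ and $k$, we show that $\Theta(\log\log(4mk))$ rounds are needed and suffice to reach the order of the fully sequential price.

## 2 Related Literature

Two streams of literature are relevant. The first compares adaptive sampling with the static optimum of Glynn and Juneja (2004). Convergence of the sampling ratios does not imply that the static rate is attained (Wu and Zhou 2018, Li and Wan 2026). With one context, a price of order $\log k$ is unavoidable (Carpentier and Locatelli 2016, Degenne 2023, Goldberger 2026). Successive rejects attains this order in $k-1$ rounds (Audibert et al. 2010, Khair and Komiyama 2026), and sequential halving attains it in about $\log_2 k$ rounds (Karnin et al. 2013). With several contexts, Bubeck et al. (2013) obtain order $\log(mk)$ in about $mk$ rounds.

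The second stream limits the number of rounds. The closest works are Tao et al. (2019) and Karpov and Zhang (2020), which concern a single pool of designs. There, $B$-round elimination gives a price of order $Bk^{1/B}$. They also prove lower bounds of order $\log k/\log\log k$ on the number of rounds, for constant error probability and nearly minimal budgets. We show that the answer is different for the asymptotic rate studied in CR&S.

Doubly logarithmic round counts are known for parallel maximum finding (Valiant 1975) and batched regret minimization (Perchet et al. 2016). Our adversary that changes the means between rounds follows the batch game of Komiyama et al. (2022). Sampling in inverse proportion to rank comes from successive rejects.

Section 3 gives the notation and Section 4 the lower bounds. Sections 5 and 6 present the algorithms, and Section 7 concludes. Proofs are in the appendices.

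## 3 Preliminaries

Let $m\ge1$ and $k\ge2$. Design $i$ has mean $\mu_{i,j}\in\mathbb R$ under context $j$. We take larger means to be better, a change of sign from Du et al. (2022).

**ASSUMPTION 1.** Each context has a unique best design.

**ASSUMPTION 2.** Replications are independent and normal. The designs within a context share a known variance, which we rescale to one.

For $y\in\mathbb R^k$, define the gaps $\Delta_i(y)=|y_i-\max_{l\ne i}y_l|$. Write $\Delta_{i,j}$ for the true gaps, and let $H_j=\sum_i\Delta_{i,j}^{-2}$ and $H=\sum_jH_j$. If $i^*(j)$ is the best design, the optimal static rate of Du et al. (2022) is
$$\mathcal R^*(\mu)=\max_{\alpha}\ \min_{j,\ i\ne i^*(j)}\frac{\Delta_{i,j}^2}{2(1/\alpha_{i,j}+1/\alpha_{i^*(j),j})},$$
where $\alpha$ ranges over sampling ratios that sum to one. It satisfies
$$\frac1{4H}\le\mathcal R^*\le\frac1{2H}.\tag{1}$$
For the left inequality, take $\alpha_{i,j}=\Delta_{i,j}^{-2}/H$. For the right one, the rate is at most $\alpha_{i,j}\Delta_{i,j}^2/2$ for every pair.

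A *$B$-round policy* knows $m$, $k$ and the budget $n$. At the start of each round it uses past outputs to decide how many replications each pair receives. It uses at most $n$ in total and then selects one design per context. Randomization, data-dependent round sizes and arbitrary selection rules are allowed. We write $B=\infty$ for fully sequential sampling.

Let PFS be the probability that some selection is wrong. Define
$$E_\pi(\mu)=\liminf_{n\to\infty}-\frac1n\log \mathrm{PFS},\qquad 
\Pi_B(m,k)=\inf_\pi\sup_\mu\frac{\mathcal R^*(\mu)}{E_\pi(\mu)},$$
where the infimum is over $B$-round policies. If every context has positive probability, the three measures of Du et al. (2022) differ by factors bounded in $n$. They therefore give the same $E_\pi$.

Let $F_0=0$, $F_1=1$, $F_{t+1}=F_t+F_{t-1}$ and $\Phi_t=F_{t+2}-1$. Then $\Phi_{t+1}=\Phi_t+\Phi_{t-1}+1$. The numbers $W_t(p)=p^{\Phi_t}k^{-F_t}$ satisfy
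$$W_0=1,\qquad W_1=p/k,\qquad W_{t+1}=pW_tW_{t-1}.\tag{2}$$
They are nondecreasing in $t$ when $p\ge k$. The solution of $W_B(p)=m$ is
$$\Psi=(mk^{F_B})^{1/\Phi_B},$$
and $\Psi\ge k$ exactly when $m\ge k^{F_{B+1}-1}$. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

## 4 Lower Bounds on the Price

In this section, we bound the price of every policy from below.

**THEOREM 1.** Under Assumptions 1–2, the following hold.

(a) If $m\ge k^{F_{B+1}-1}$, then $\Pi_B(m,k)\ge c\Psi$.

(b) For all $m$, $k$ and finite $B$, $\Pi_B(m,k)\ge c\max(m,k)^{1/\Phi_B}$.

(c) For all $m$, $k$ and $B\le\infty$, $\Pi_B(m,k)\ge c\log k$.

Part (c) is the known sequential bound, included for completeness.

To interpret part (a), take $k=2$ and $H$ of order one. Suppose that a hard context resembles $q_r$ easy ones after round $r$. The squared gaps of the easy contexts must be at least of order $q_r$, since otherwise they would increase $H$. In round $r$ each member of this group receives at most about $n/q_{r-1}$ replications, so one disguise costs $nq_r/q_{r-1}$ in log-probability.

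A policy can single out a context whose history is unusual. All $q_{r+1}$ contexts that accompany the hard one in the next round must therefore be disguised as well. The total cost is $nq_rq_{r+1}/q_{r-1}$, and equalizing it across rounds gives recursion (2).

## 5 Selection Algorithm for Many Contexts

In this section, we match Theorem 1(a). Let $p=\max(k,\Psi)$ and define
$$L_r=\frac1{4^{B+1-r}W_{B+1-r}(p)}\quad(1\le r\le B+1),\qquad u_r=\frac{nL_r}{k},\qquad n_r=2^{r-B-2}n.$$
The number $u_r$ caps the replications of a pair in round $r$. The estimated gaps $\hat\Delta^{(r)}_{i,j}$ use the outputs of round $r$ only. Rounding is handled in Appendix B.

**Flagging Algorithm**

1. In round 1, give every pair $u_1$ replications. No context is flagged.
2. For $r=1,\dots,B-1$, carry out round $r+1$ as follows.

   a. Give $u_{r+1}$ replications to every design of each flagged context. If this would exceed $n_{r+1}$ in total, stop and select arbitrarily.

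   b. Give each other pair $\min\{u_{r+1},\lambda_{r+1}/(\hat\Delta^{(r)}_{i,j})^2\}$ replications. Here $\lambda_{r+1}\le\infty$ is the largest value for which these total at most $n_{r+1}$.

   c. Clear the flags. Flag a context if one of its designs received fewer than $u_{r+1}$ replications and has $\hat\Delta^{(r+1)}_{i,j}<\hat\Delta^{(r)}_{i,j}/2$.
3. In each context, select the largest sample mean of round $B$.

Since $mL_1\le4^{-B}$, every round $r$ uses at most $2n_r$ replications. The total is less than $n$.

**THEOREM 2.** Under Assumptions 1–2, the Flagging Algorithm has price at most $C\max(k,\Psi)$. Consequently, if $m\ge k^{F_{B+1}-1}$, then
$$c\,(mk^{F_B})^{1/(F_{B+2}-1)}\le\Pi_B(m,k)\le C\,(mk^{F_B})^{1/(F_{B+2}-1)}.$$

The first cases are as follows.

| Rounds | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Order of the price | $mk$ | $(mk)^{1/2}$ | $(mk^2)^{1/4}$ | $(mk^3)^{1/7}$ | $(mk^5)^{1/12}$ |
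| Valid for $m\ge$ | $1$ | $k$ | $k^2$ | $k^4$ | $k^7$ |

**REMARK 1.** Fix $k$ and a target price $\kappa\ge C_0k$, where $C_0$ is a large absolute constant. If $\Phi_B\ge\log m$, then $\Psi\le ek$ and the target is met. By Theorem 1(b), meeting it requires $\Phi_B\ge\log m/\log(\kappa/c)$. The least number of rounds is therefore $\log_\varphi\log m+O(1)$ as $m\to\infty$.

## 6 Selection Algorithms for Many Designs

The bound of Theorem 2 does not fall below order $k$. In this section, we go further by retaining the designs whose estimates rise the most.

**Screening with parameters $(g,w,a,b)$.** The input is a set of at most $w$ designs of one context. The integers $a\ge1$ and $b\ge0$ say how many are kept.

1. Give each design $g/w$ replications and rank the designs by sample mean. The top $a$ are the *leaders*.
2. In the next round, give the design of rank $i$ a fresh sample of size $g/i$. Among the non-leaders, the $b$ designs with the largest increase in sample mean are the *movers*.
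3. Keep the leaders and movers, and discard the rest.

A screening uses at most $g(2+\log w)$ replications. With one context, leaders can advance at once and movers can rejoin one round later. This gives the Fibonacci power again.

**THEOREM 3.** Under Assumptions 1–2, for all $k$ and finite $B$,
$$c\max\{\log k,\ k^{1/\Phi_B}\}\le\Pi_B(1,k)\le C\,k^{1/\Phi_B}\log k .$$

With several contexts, a screening reduces a context's design set to about its square root, and we then test the result. Contexts that fail form a much smaller group and try again with a larger budget each. Appendix D gives the schedule.

**THEOREM 4.** Under Assumptions 1–2, there is an absolute constant $C_0$ such that, for all $m$ and $k$,
$$c\log\log(4mk)\le\min\{B:\Pi_B(m,k)\le C_0\log k\}\le C\log\log(4mk).$$

By Theorem 1(c), further rounds can improve the price by at most an absolute constant.

## 7 Conclusions and Discussion

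For normal outputs with a known variance shared within each context, a doubly logarithmic number of rounds recovers the best worst-case rate guarantee up to a constant. When $m\ge k^{F_{B+1}-1}$, we have determined the order of the price of exactly $B$ rounds.

Two limitations remain. First, our error bounds have a prefactor exponential in $Bmk$, and the constants are not optimized. They describe the asymptotic rate and do not contradict the finite-budget lower bounds in Section 2. Second, the order of the price for fixed $B$ is not determined in general between the regimes of Theorems 2 and 3. It is not a function of $mk$ alone: three rounds cost order $(mk)^{1/4}$ when $k=2$, but order $(mk)^{1/3}$ when $m=k^2$.

## A Proof of Theorem 1

An *adversary* sees the past and the allocation $N^{(r)}$ of round $r$. It then *displays* means $\nu^{(r)}$, from which the outputs of that round are drawn. The displays lie in a finite set independent of $n$. For an instance $\mu$, let
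$$K(\mu)=\tfrac12\sum_{r,i,j}N^{(r)}_{i,j}\big(\nu^{(r)}_{i,j}-\mu_{i,j}\big)^2 .$$

**LEMMA 1.** Let $\mathcal M$ be a finite set of instances. Suppose that, for every $n$ and on every path, some $\mu\in\mathcal M$ makes the policy's selection wrong and has $H(\mu)K(\mu)\le n/\kappa$. Then the policy has price at least $\kappa/4$.

**Proof.** Let $\mathbb Q$ be the law of the experiment under the adversary. Then $\log(d\mathbb Q/d\mathbb P_\mu)=K(\mu)+M(\mu)$. Here $M(\mu)$ is a sum of at most $n$ martingale differences $(\nu-\mu)(Y-\nu)$, one for each output $Y$, so its variance is $O(n)$.

For large $n$, with $\mathbb Q$-probability at least $1/2$, we have $|M(\mu)|\le n^{2/3}$ for all $\mu\in\mathcal M$. Hence, for some $\mu$, this bound and the two properties in the hypothesis hold together with probability at least $1/(2|\mathcal M|)$. Changing measure gives
$$\mathrm{PFS}\ge\frac1{2|\mathcal M|}\exp\Big(-\frac{n}{\kappa H(\mu)}-n^{2/3}\Big).$$
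One $\mu$ serves for infinitely many $n$, so $E_\pi(\mu)\le1/(\kappa H(\mu))$. Now apply (1). ∎

**Part (c).** This is the argument of Carpentier and Locatelli (2016). In context 1, always display $-2^i$ for design $i$. Give the other contexts fixed means with total difficulty $\sum_{j\ge2}H_j\le4^{-k}/2$.

Let $\mu^{(i)}$ raise design $i$ of context 1 to $2^i$. Then $H(\mu^{(i)})\le(i+1)4^{-i}$ and $K(\mu^{(i)})=2\cdot4^iN_i$, where $N_i$ counts that design's replications. Some unselected $i$ has $(i+1)N_i\le n/\sum_{l=3}^{k+1}l^{-1}$. Lemma 1 gives the claim.

**Part (a).** We have $\Psi\ge k$, and by part (c) we may assume $\Psi\ge16$. Set
$$q_0=m,\qquad q_r=\lfloor4^{r+1-B}W_{B-r}(\Psi)\rfloor\quad(0<r<B),\qquad q_B=1 .$$
By (2), the numbers $4^{1-t}W_t(\Psi)$ for $t\ge1$ start at $\Psi/k\ge1$ and grow by a factor of at least 4 at each step. At $t=B$ the value is at most $m$. It follows that $q_{B-1}\ge\Psi/(2k)$ and, for $0<r<B$,
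$$q_{r-1}\ge2q_r,\qquad \frac{q_rq_{r+1}}{q_{r-1}}\le\frac{128\cdot4^{r-B}}{\Psi}.\tag{3}$$
Let $\gamma_r=(2^{B-r}kq_r)^{1/2}$, which decreases in $r$.

*The adversary.* Let $J_0$ contain all contexts. In round $r$, let $J_r$ consist of the $q_r$ contexts of $J_{r-1}$ that receive the fewest replications. Each receives at most $n/(q_{r-1}-q_r+1)\le2n/q_{r-1}$. If $r\ge2$, each received at most $4n/q_{r-2}$ in all earlier rounds together.

In each context of $J_r$, mark one design if $r<B$ and two if $r=B$. Choose them so that each marked design has
$$\text{at most }\frac{8n}{kq_{r-1}}\text{ replications in round }r,\qquad\text{at most }\frac{16n}{kq_{r-2}}\text{ before round }r.\tag{4}$$
To see that this is possible, divide a design's two counts by $2n/q_{r-1}$ and $4n/q_{r-2}$, and add them. These scores sum to at most 2, so the two smallest are at most $2/(k-1)\le4/k$. For $r=1$, omit the earlier count.

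In the contexts of $J_r$, display $\gamma_r$ for the designs marked in this round and 0 for the others. Every other context repeats its previous display. Contexts outside $J_1$ always display $(\gamma_0,0,\dots,0)$.

*The instance.* Let $\mu$ be the final display with one change. In the single context of $J_B$, raise by 1 an unselected design marked in round $B$. The selection is then wrong, and $\mu$ lies in a finite set independent of $n$. Also,
$$H(\mu)\le\sum_{r=0}^{B-1}\frac{kq_r}{\gamma_r^2}+3\le4 .$$

*The cost.* In a round $r<B$, only the contexts of $J_{r+1}$ differ from $\mu$. All means are nonnegative, so $(\nu-\mu)^2\le\nu^2+\mu^2$. By (4), the terms $\nu^2$ of round $r$ contribute at most $4nq_{r+1}\gamma_r^2/(kq_{r-1})$ to $K(\mu)$.

For the terms $\mu^2$, group the contexts by the last set $J_{r+1}$ that contains them. Such a context has at most two nonzero true means, each at most $2\gamma_r$. By (4), each of these designs received at most $16n/(kq_{r-1})$ replications in rounds $1,\dots,r$. The group therefore contributes at most $64nq_{r+1}\gamma_r^2/(kq_{r-1})$.

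Round $B$ contributes at most $4n/(kq_{B-1})$. By (3),
$$K(\mu)\le68n\sum_{r=1}^{B-1}2^{B-r}\frac{q_rq_{r+1}}{q_{r-1}}+\frac{8n}\Psi\le\frac{Cn}\Psi .$$
Lemma 1 proves (a).

**Part (b).** For the bound in $m$, apply the construction with $k=2$ to two designs in each context. Put all other designs so far below that they add at most 1 to $H$. The corresponding value of $\Psi$ is at least $m^{1/\Phi_B}$. If it is below 16, use (c).

For the bound in $k$, form $m'=\lfloor k/2\rfloor$ disjoint couples of designs in context 1. Fix all remaining means so that they add at most 1 to $H$, with any leftover design of context 1 far below. Take $\Psi'$, $q_r$ and $\gamma_r$ as above for the parameters $(m',2)$. Then $\Psi'\ge k^{1/\Phi_B}/2$, and we may again assume $\Psi'\ge16$.

Choose the sets $J_r$ as before, with couples in place of contexts. Both designs of a couple in $J_r$ display $-\gamma_r$ if $r<B$, and 0 if $r=B$. Other couples repeat their previous display, which initially is $-\gamma_0$. Obtain $\mu$ from the final display by raising an unselected design of the last couple to 1.

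Again $H(\mu)\le4$. A round $r<B$ costs at most
$$q_{r+1}\cdot\frac{2n}{q_{r-1}}\cdot\frac{(\gamma_r+1)^2}{2}\le8n\,2^{B-r}\frac{q_rq_{r+1}}{q_{r-1}},$$
and round $B$ costs at most $n/q_{B-1}$. Thus $K(\mu)\le Cn/\Psi'$, and Lemma 1 applies. ∎

## B Proof of Theorem 2

Each of our algorithms computes at most $d=2Bmk$ sample means. They use disjoint samples whose sizes are fixed by earlier rounds. A sample mean with size $N$ and error $e$ has *noise* $Ne^2$. Let $x_j$ be the total noise of context $j$, and let $X=\sum_jx_j$.

**LEMMA 2.** If such an algorithm is correct whenever $X\le n/(\kappa H)$, then its price is at most $2\kappa$.

**Proof.** Run it with budget $n-d$ and round every sample size up. Define the noise with the unrounded sizes. Given the past, the standardized errors of a round are independent standard normals, so $\mathbb Ee^{X/4}\le2^{d/2}$. Hence $\mathrm{PFS}\le2^{d/2}e^{-(n-d)/(4\kappa H)}$. Now apply (1). ∎

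**LEMMA 3.** Let $y,y'\in\mathbb R^k$, $\theta\ge0$, $0\le\eta\le1$ and $D_i=\max\{\Delta_i(y),\theta\}$. If $|y'_i-y_i|\le\eta D_i$ for all $i$, then $|\Delta_i(y')-\Delta_i(y)|\le2\eta D_i$ for all $i$.

**Proof.** Fix $i$, and let $h$ maximize $y_l$ over $l\ne i$. Design $h$ is one of the top two, so $D_h\le D_i$ and $y'_h\ge y_h-\eta D_i$. For every $l\ne i$ we have $D_l\le D_i+y_h-y_l$, so $y'_l\le y_h+\eta D_i$. Thus $\max_{l\ne i}y_l$ changes by at most $\eta D_i$, as does $y_i$. ∎

We now prove the theorem. Assume $X\le10^{-6}n/(pH)$. The numbers $L_r$ increase, with $L_{B+1}=1$, and (2) gives
$$L_{r+1}L_{r+2}/L_r=16p\,4^{r-B}\qquad(1\le r<B).$$
Put $\Lambda_r=n_r/(3H)$ and $\theta_r^2=\Lambda_{r+1}/u_{r+1}$. Call context $j$ *$r$-noisy* if
$$x_j>\frac{\Lambda_{r+1}L_r}{900L_{r+1}} .$$
The number $M_r$ of such contexts satisfies
$$nL_{r+2}M_r\le\frac{900nX}{\Lambda_{r+1}}\cdot16p\,4^{r-B}\le\frac{n_{r+1}}2 .\tag{5}$$

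We show by induction on $r=1,\dots,B-1$ that round $r+1$ is carried out, that $\lambda_{r+1}\ge\Lambda_{r+1}$, and that only $r$-noisy contexts are flagged after it. The first claim holds for $r=1$ because nothing is flagged. For larger $r$, it follows from the induction hypothesis and (5) at $r-1$.

*Accuracy in round $r$.* Consider a context that is not flagged after round $r$ and is not $r$-noisy. Suppress $j$ and write $\hat D_i=\max\{\hat\Delta_i^{(r)},\theta_r\}$. A design with $u_r$ replications has error at most $\theta_r/30$. Any other design has at least $\Lambda_r/(2\hat\Delta_i^{(r)})^2$ replications, so its error is at most $\sqrt8\,\hat\Delta^{(r)}_i/30$. Every error is thus at most $\hat D_i/10$. By Lemma 3,
$$0.8\hat D_i\le\max\{\Delta_i,\theta_r\}\le1.2\hat D_i .\tag{6}$$

*The value of $\lambda_{r+1}$.* At $\lambda=\Lambda_{r+1}$, step 2b requests $\Lambda_{r+1}/\hat D_i^2$ replications for design $i$. By (6), the contexts just considered request at most $1.44\Lambda_{r+1}H<n_{r+1}/2$ in total. By (5), the $r$-noisy contexts request at most $nL_{r+1}M_r\le n_{r+1}/2$. Hence $\lambda_{r+1}\ge\Lambda_{r+1}$.

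*The flags.* In the contexts just considered, the errors of round $r+1$ are therefore at most $\hat D_i/30$. Each sample mean moves by at most $4\hat D_i/30$ between the two rounds. By Lemma 3, each estimated gap moves by less than $\hat D_i/2$. A design below the cap in round $r+1$ has $\hat D_i=\hat\Delta^{(r)}_i$, so it causes no flag. A context flagged after round $r$ is sampled at the cap and is not flagged after round $r+1$. This completes the induction.

If $B\ge2$, then (5) gives $M_{B-1}\le1/8$, so no context is $(B-1)$-noisy. By (6) and step 2a, every pair receives
$$N\ge0.64\min\{u_B,\ \Lambda_B/\Delta_{i,j}^2\}$$
replications in round $B$. This also holds when $B=1$.

Since $u_B=n/(4p)$, $\Lambda_B=n/(12H)$ and $\Delta_{i,j}^2\ge1/H$, we get $N\Delta_{i,j}^2>4X$. Every final error is less than $\Delta_{i,j}/2$, so all selections are correct. Lemma 2 and Theorem 1(a) finish the proof. ∎

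## C Proof of Theorem 3

**LEMMA 4.** Suppose that the input of a screening in context $j$ contains the best design, whose mean is $\mu^*$, and that
$$x_j\le\frac g{300H_j}\min\Big\{1,\ \frac{a\min(a,b+1)}w\Big\}.$$
Then a discarded design of rank $i$ has mean at most $\mu^*-d_i/4$, where $d_i=\sqrt{i/(2H_j)}$. In particular, the best design is kept.

**Proof.** Let $\theta=d_a/8$. Call a design an *outlier* if its error exceeds $\theta$ in absolute value in either round. All sample sizes are at least $g/w$, so there are at most $x_jw/(g\theta^2)<\frac12\min(a,b+1)$ outliers. Their number is thus less than $a/2$ and at most $b$.

Suppose that a design of rank $i>a$ has mean above $\mu^*-d_i/4$. At most $i/2$ designs have mean above $\mu^*-d_i$. Indeed, either the best is the only one, or they all have gaps below $d_i$ and so number at most $H_jd_i^2$. Some non-outlier among the top $i$ therefore has mean at most $\mu^*-d_i$. It follows that the first sample mean of our design is at most $\mu^*-d_i+\theta$.

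Its second error is at most $\sqrt{x_ji/g}\le d_i/4$. Its sample mean thus increases by at least $d_i/2-\theta>2\theta$, which is more than that of any non-outlier. As there are at most $b$ outliers, it is a mover. ∎

The lower bound in Theorem 3 follows from Theorem 1. For the upper bound, we may assume $B\le\lceil\log_2k\rceil$, because that many rounds already give $k^{1/\Phi_B}\le2$. Put $p=k^{1/\Phi_B}$ and $g=n/(3B+3\log k)$.

Let $S_1$ contain all designs. For $r<B$, screen $S_r$ in rounds $r$ and $r+1$ with
$$w_r=2p^{\Phi_{B-r+1}},\qquad a_r=\lfloor p^{\Phi_{B-r}}\rfloor,\qquad b_r=\lfloor p^{\Phi_{B-r-1}}\rfloor,$$
except that $b_{B-1}=0$. Different screenings use separate samples. The leaders join $S_{r+1}$ and the movers join $S_{r+2}$. Then $|S_r|\le w_r$ for $r<B$, and $|S_B|\le2p$. In round $B$, give each design of $S_B$ a fresh sample of size $g/(2p)$ and select the largest sample mean.

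Since $\sum_{t=1}^B\Phi_t\le3\Phi_B$, the total number of replications is at most $3g(B+\log k)=n$.

Assume $X\le g/(2400pH)$. We have $a_r\min(a_r,b_r+1)/w_r\ge1/(8p)$, so Lemma 4 applies. If the best design is in $S_r$, it passes to $S_{r+1}$ or $S_{r+2}$. It reaches $S_B$ because $b_{B-1}=0$. The final squared errors are at most $2pX/g<1/(4H)$, so it is selected. Lemma 2 gives the bound. ∎

## D Proof of Theorem 4

If $\Pi_B\le C_0\log k$, Theorem 1(b) gives
$$\Phi_B\ge\frac{\log\max(m,k)}{\log(CC_0\log k)}.$$
Since $\Phi_B\le2^B$ and $B\ge1$, the lower bound follows. We now construct a policy for the upper bound.

**Testing a screening.** Consider a completed screening with $b\le a$ and kept set $A$. Let $i_l$ be the rank of a discarded design $l$. Define the *margin*
$$\zeta^*=\min_{l\text{ discarded}}\frac{\max_{h\in A}\mu_h-\mu_l}{\sqrt{i_l}} .$$
If $\zeta^*>0$, the best input design was kept. Under the hypotheses of Lemma 4, $\zeta^*\ge1/(6\sqrt{H_j})$.

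A *test of size $g$* gives $g/a$ fresh replications to each kept design and $g/i_l$ to each discarded one. It returns the plug-in estimate $\zeta$ of the margin. It takes one round, uses at most $g(2+\log w)$ replications, and satisfies
$$|\zeta-\zeta^*|\le2\sqrt{x_j/g}.\tag{7}$$

**The schedule.** Let $w_0=k$. While $w_v>16$, put $a_v=b_v=\lceil\sqrt{w_v}\rceil$ and $w_{v+1}=2a_v$. At the first index $V$ with $w_V\le16$, put $a_V=1$ and $b_V=0$. Since $w_{v+1}\le3\sqrt{w_v}$, we have $w_v\le9k^{2^{-v}}$ and $V\le C\log\log(4k)$. Also set
$$T=\lceil\log_2\log_2(2m)\rceil,\qquad Q_t=2^{2^t+6t+12},\qquad \ell_v=\Big\lceil\frac{T+1}{(v+1)^2}\Big\rceil .$$

Stage $v\in\{0,\dots,V\}$ consists of steps $(t,v)$ for $t=T,T-1,\dots,0$. Step $(t,v)$ occupies the four-round slot numbered $T-t+\sum_{v'<v}\ell_{v'}$. It is a *release step* if $\ell_v$ divides $t$. There are at most $3(T+1)+V$ slots, and hence $O(\log\log(4mk))$ rounds.

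All contexts start by entering step $(T,0)$. A context entering a step of stage $v$ carries $w_v$ designs. With a scale $G$ chosen below, step $(t,v)$ uses
$$q=(v+1)^2Q_t,\qquad s=2^t\sqrt q,\qquad g=2^{-t}G/Q_t,$$
and proceeds as follows.

1. Screen each entrant with parameters $(g,w_v,a_v,b_v)$. Then run a test of size $g$ and call its result $\zeta_j$.
2. If $t\ge1$, *defer* the $\lfloor2s\rfloor$ entrants with the smallest $\zeta_j$, or all entrants if there are fewer. The other entrants join the *pending set* of stage $v$.
3. Let $G'=G$ in a release step and $G'=2^{-t}G$ otherwise. Test every pending context again, with sizes proportional to $\zeta_j^{-2}$ and summing to $G'$. Remove and defer those whose result is below $(\frac12-2^{-t-2})\zeta_j$. The stored $\zeta_j$ is not updated.
4. Deferred contexts recover their $w_v$ designs and enter step $(t-1,v)$.
5. In a release step, all pending contexts leave the stage with their kept designs. One that last entered step $(t',v)$ next enters $(t',v+1)$. If $v=V$, its single kept design is selected.

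A context is released fewer than $\ell_v$ slots after its last entry, so it arrives in time for its next step. The policy stops and selects arbitrarily if a step has more than $q$ entrants, a pending $\zeta_j$ is nonpositive, or a context is deferred at $t=0$.

Stage $v$ has at most $(v+1)^2$ release steps. It therefore uses at most $7(v+1)^2G(2+\log w_v)$ replications. Since $\log w_v\le3+2^{-v}\log k$ and $(V+1)^3\le C\log k$, the total is at most $CG\log k$. We take $G=cn/\log k$.

**Correctness.** Assume $X\le\varepsilon G/H$ for a small absolute constant $\varepsilon$. We show by induction over the slots that the policy does not stop early and that every entrant carries its best design.

At a step with $t\ge1$, call a context *noisy* if $x_j>\varepsilon G/(H\sqrt q)$, and *heavy* if $H_j>H/s$. At most $\sqrt q$ contexts are noisy and at most $s$ are heavy. At $t=0$, we call no context noisy.

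*First tests.* Let $t\ge1$. A non-noisy entrant has $x_j/g\le\varepsilon s/H$. If it is also not heavy, then $x_j/g\le\varepsilon/H_j$. Our parameters satisfy $a_v\min(a_v,b_v+1)/w_v\ge1/16$, so Lemma 4 and (7) give
$$\zeta_j\ge\frac1{7\sqrt{H_j}}\ge\frac17\sqrt{s/H}.$$
At most $\lfloor2s\rfloor$ entrants are noisy or heavy. Hence every entrant that becomes pending has $\zeta_j\ge\frac17\sqrt{s/H}$.

Among these, each non-noisy context has $\zeta_j^{-2}\le49H_j$, whether or not it is heavy. By (7), it also has $\zeta_j^*\ge\frac34\zeta_j$. The noisy ones contribute at most $49\sqrt q\,H/s=49\cdot2^{-t}H$ to $\sum\zeta_j^{-2}$.

At $t=0$, every entrant has $x_j/g\le\varepsilon Q_0/H_j$. Lemma 4 and (7) again give $\zeta_j\ge1/(7\sqrt{H_j})$ and $\zeta_j^*\ge\frac34\zeta_j$. Summing over entry steps, the pending set of a stage always satisfies
$$\sum\zeta_j^{-2}\le100H .$$

*Repeated tests.* By this bound and (7), a test in item 3 has error at most
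$$20\,\zeta_j\sqrt{Hx_j/G'}.\tag{8}$$
In a release step, this is less than $\zeta_j/4$ for every context. The passing threshold is at least $\zeta_j/4$, so every released context has positive margin and keeps its best design.

Now consider a pending context that is not noisy at step $(t,v)$. It has $x_j\le\varepsilon8^{-t}G/H$, because $\sqrt q\ge8^t$ for $t\ge1$ and $x_j\le X$ for $t=0$. By (8), its error is at most $2^{-t-4}\zeta_j$ in this step, and also in the preceding step if it was pending then.

If it has just entered, it passes because $\zeta_j^*\ge\frac34\zeta_j$. Otherwise its preceding result was at least $(\frac12-2^{-t-3})\zeta_j$. Its new result is then at least $(\frac12-2^{-t-2})\zeta_j$, so it passes. Only noisy contexts fail, and in particular none is deferred at $t=0$.

*Numbers of entrants.* For $t\ge1$, step $(t,v)$ defers at most
$$2s+\sqrt q\le3\cdot2^t(v+1)\sqrt{Q_t}\le(v+1)Q_{t-1}$$
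contexts. Step $(t-1,v)$ receives these, together with at most $v^2Q_{t-1}$ contexts from the previous stage. The total is at most $(v+1)^2Q_{t-1}$, as required. Step $(T,v)$ has at most $m\le Q_T$ entrants.

This completes the induction. Every context leaves stage $V$ with its best design. By Lemma 2, the price is at most $2n/(\varepsilon G)\le C_0\log k$. ∎
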